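# Oblique projections, band-limited kernels and uniform error bounds for sampling on an interval

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the least squares reconstruction of Smale and Zhou from finitely many exact samples in a compact interval. We ask when its error, in the norm of the reproducing kernel Hilbert space, is bounded by a fixed multiple of the best approximation error, whatever the centers, sample points and weights. Kernels are real, continuous and strictly positive definite.

For a smooth kernel with linearly independent derivatives, one constant serves for every number of centers if and only if the normalized Wronskians of the kernel have a positive lower bound. A translation invariant kernel has this property on some interval if and only if it is band-limited. For the kernel $\sin(x-y)/(x-y)$, with $n$ centers in an interval of length $L$, the best constant is finite exactly when $L$ is smaller than the first positive zero of $J_{n-1/2}$. We compute its limit as $n\to\infty$ and show that, for $L<\pi$, its maximum over $n$ is $L/\sin L$. The finiteness criterion proves a conjecture of Carnicer, Mainar and Peña.

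Keywords: sampling, oblique projection, angles, band-limited kernel, total positivity, critical length.

AMS classification: Primary 46E22, 94A20. Secondary 41A50, 47A30, 15B48.

## 1 Introduction

Smale and Zhou [18] reconstruct a function from its samples by least squares in a span of kernel functions, and they ask for an error estimate when the function lies outside that span. Antezana and Corach [3] gave one in terms of an oblique projection determined by the data. The size of that projection was left undetermined. In this paper we find out when it can be bounded independently of the data.

Let $k$ be a real, continuous, strictly positive definite kernel, with reproducing kernel Hilbert space $\mathcal H$, and let $I=[a,b]$ be an interval of length $L>0$ in its domain. Take a set $\bar t\subset I$ of $n$ centers, a finite set $\bar x\subset I$ of at least $n$ sample points, and weights $\omega_x>0$. Put $\mathcal H_{\bar t}=\operatorname{span}\{k_t:t\in\bar t\}$. For $f\in\mathcal H$ and $\alpha\ge0$ the reconstruction is

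$$f_{\alpha,\omega}=\arg\min_{h\in\mathcal H_{\bar t}}\Big(\sum_{x\in\bar x}\omega_x|h(x)-f(x)|^2+\alpha\|h\|^2\Big).\tag{1}$$

Let $\Lambda_n=\Lambda_n(I)$ be the least constant such that

$$\|f-f_{0,\omega}\|\le\Lambda_n\operatorname{dist}(f,\mathcal H_{\bar t})\tag{2}$$

for all $f,\bar t,\bar x,\omega$ and every minimizer. We put $\Lambda_n=\infty$ if there is no such constant. No separation, density or richness of the data is assumed. For instance, the centers may crowd at one end of $I$ and the samples at the other. The same constant controls the case $\alpha>0$, up to a regularization term (Proposition 3.1).

We prove the following.

**General kernels** (Theorem 4.4). Suppose that $k$ is smooth and that $k_x,k_x',k_x'',\dots$ are linearly independent for each $x\in I$. Then $\sup_n\Lambda_n<\infty$ if and only if the normalized Wronskians $\tau_n(x,y)$ of $k$ have a positive lower bound independent of $n,x,y$. In that case $\Lambda_n\le1/\tau_n(a,b)$.

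**Translation invariant kernels** (Theorem 4.5). There is an interval on which $\sup_n\Lambda_n<\infty$ if and only if $k$ is band-limited. If its spectrum lies in $[-\Omega,\Omega]$ and $\Omega L<\pi/2$, then $\Lambda_n\le1/\cos(\Omega L)$ for all $n$.

**The Shannon kernel** $\sin(x-y)/(x-y)$ (Theorem 5.1). If $z_n$ is the first positive zero of the Bessel function $J_{n-1/2}$, then

$$\Lambda_n<\infty\iff L<z_n .$$

For every $L$, the sequence $\Lambda_n$ has an explicit finite limit. Hence (2) holds with a constant depending only on $L$ as soon as $n\ge L$, that is, with $\pi$ centers per Nyquist interval. The factor $\pi$ is asymptotically optimal. For $L<\pi$ we have $\max_n\Lambda_n=L/\sin L$.

The closest earlier bounds depend on the position of the points. Adcock, Hansen and Poon [1] and Berger, Gröchenig and Matz [7] express optimal constants through the angle between given sampling and reconstruction spaces. Bounds independent of the weights, for fixed points, go back to Stewart [19] and Ben-Tal and Teboulle [6]; see also [4]. Estimates for kernel least squares such as [2] and [12] concern regular or quasi-uniform centers. The model for a bound valid for all configurations is Shadrin's theorem [17] on the $L^\infty$ norm of the $L^2$ spline projector, where the knots are arbitrary but the measure is Lebesgue measure.

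The threshold $z_n$ turns out to be equivalent to a statement on the zeros of $A(x)\cos x+B(x)\sin x$, with $A,B$ polynomials. That statement was conjectured by Carnicer, Mainar and Peña [9], and partial results appear in [9] and [14]. It is proved in Proposition 5.3.

## 2 Preliminaries

Hilbert spaces are real and infinite dimensional. We complexify them when convenient, which changes neither angles nor operator norms. We write $P_{\mathcal M}$ for the orthogonal projection onto $\mathcal M$, $\|\cdot\|_2$ for the Hilbert–Schmidt norm, and $\mathcal P_n$ for the polynomials of degree less than $n$.

### Angles and oblique projections

Let $\mathcal M,\mathcal N$ be subspaces of dimension $n\ge1$, with orthonormal bases $\{u_i\}$ and $\{v_j\}$. The singular values of the matrix $(\langle u_i,v_j\rangle)$ are the cosines of the *principal angles* $\theta_1,\dots,\theta_n\in[0,\pi/2]$. The largest angle is denoted by $\theta(\mathcal M,\mathcal N)$. The following facts are standard; see [8].

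**Proposition 2.1.** *Let $\theta=\theta(\mathcal M,\mathcal N)$.*

1. $\sin\theta=\|P_{\mathcal M}-P_{\mathcal N}\|=\|(1-P_{\mathcal N})P_{\mathcal M}\|$, *and* $2\sum_i\sin^2\theta_i=\|P_{\mathcal M}-P_{\mathcal N}\|_2^2$.
2. $\theta<\pi/2$ *if and only if* $\mathcal M\cap\mathcal N^\perp=\{0\}$. *In that case the projection $Q$ onto $\mathcal M$ along $\mathcal N^\perp$ satisfies*
$$\|Q\|=\|1-Q\|=\sec\theta,\qquad\|Q(1-P_{\mathcal M})\|=\tan\theta .$$

For subspaces of equal finite dimension, $\theta<\pi/2$ is the rich data condition of [3].

### Determinants and Wronskians

For a square matrix $U$, let $U^i_j$ be the minor obtained by deleting row $i$ and column $j$, and similarly for two rows and two columns. The Desnanot–Jacobi identity reads

$$U^i_j\,U^{i'}_{j'}-U^i_{j'}\,U^{i'}_j=\det U\cdot U^{i,i'}_{j,j'}\qquad(i<i',\ j<j').\tag{3}$$

We put $V(\bar t)=\prod_{i<j}(t_j-t_i)$. The next result is due to Pólya [16]; see also [13].

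**Theorem 2.2.** *Let $u_1,\dots,u_m$ be smooth on an interval. Suppose that, for each $l\le m$, the Wronskian of $u_1,\dots,u_l$ has no zero there. Then no nontrivial linear combination of $u_1,\dots,u_m$ has $m$ zeros in the interval, counting multiplicities. If these Wronskians are positive, then $\det(u_i(x_j))>0$ whenever $x_1<\dots<x_m$.*

## 3 Least squares in abstract Hilbert spaces

We first remove the weights and the regularization from the problem. The proof writes the least squares solution as an average of interpolants. For $\alpha=0$ this device is classical (see [6]), and for $\alpha>0$ compare [11].

**Proposition 3.1.** *Let $\mathcal W\subset\mathcal H$ have dimension $n$, and let $g_1,\dots,g_m\in\mathcal H$, with $m\ge n$. Suppose that any $n$ of the $g_j$ span an $n$-dimensional subspace $\mathcal M$ with $\theta(\mathcal W,\mathcal M)\le\theta<\pi/2$. Given $\omega_j>0$ and $\alpha\ge0$, let $Rf$ minimize $\sum_j\omega_j\langle h-f,g_j\rangle^2+\alpha\|h\|^2$ over $h\in\mathcal W$. Then*

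$$\|f-Rf\|\le\sec\theta\,\operatorname{dist}(f,\mathcal W)+\frac{\alpha}{\alpha+\gamma}\|f\|,$$

*where $\gamma>0$ is the minimum of $\sum_j\omega_j\langle h,g_j\rangle^2$ on the unit sphere of $\mathcal W$.*

*Proof.* Identify $\mathcal W$ isometrically with $\mathbb R^n$. Let $A$ be the matrix of $h\mapsto(\langle h,g_j\rangle)_j$, let $D=\operatorname{diag}(\omega_j)$, and let $y=(\langle f,g_j\rangle)_j$. Then $Rf=(\alpha+A^TDA)^{-1}A^TDy$.

For every $m\times n$ matrix $B$, expansion in principal minors gives

$$\det(\alpha+A^TDB)=\sum_{|J|\le n}\alpha^{n-|J|}\Big(\prod_{j\in J}\omega_j\Big)\det(B_JA_J^T),$$

where the subscript selects rows. By hypothesis each $A_J$ has independent rows. Take $B=A+\varepsilon yz^T$ with $z$ arbitrary, and differentiate at $\varepsilon=0$. We obtain

$$Rf=\sum_{|J|\le n}p_J\,A_J^T(A_JA_J^T)^{-1}y_J,\qquad p_J\ge0,\quad\sum_Jp_J=1 .$$

The vector multiplying $p_J$ is the element of $\mathcal W$ of least norm which matches the data indexed by $J$.

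Suppose that $f\perp\mathcal W$. Enlarging $J$ to a set of $n$ indices and using Proposition 2.1, we see that this element has norm at most $\tan\theta\,\|f\|$. Hence

$$\|f-Rf\|^2=\|f\|^2+\|Rf\|^2\le\sec^2\theta\,\|f\|^2.$$

On $\mathcal W$ we have $1-R=\alpha(\alpha+A^TDA)^{-1}$, which has norm $\alpha/(\alpha+\gamma)$. The result follows by splitting $f$ into its components in $\mathcal W^\perp$ and $\mathcal W$. ■

### 3.1 Ordered families of vectors

Let $\{k_x\}_{x\in I}$ be vectors indexed by an interval. For strictly increasing $m$-tuples $\bar s,\bar r$ put

$$\Delta_m(\bar s,\bar r)=\det\big(\langle k_{s_i},k_{r_j}\rangle\big),\qquad\Delta_0=1 .$$

For $n$-tuples of independent vectors, the number

$$\rho(\bar s,\bar r)=\frac{\Delta_n(\bar s,\bar r)}{\sqrt{\Delta_n(\bar s,\bar s)\Delta_n(\bar r,\bar r)}}$$

is, up to sign, the product of the cosines of the principal angles between $\mathcal H_{\bar s}$ and $\mathcal H_{\bar r}$. We write $\bar s\le\bar r$ if $s_i\le r_i$ for all $i$.

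**Proposition 3.2.** *Suppose that $\Delta_{n-1}$, $\Delta_n$ and $\Delta_{n+1}$ are everywhere positive. If $\bar u\le\bar t\le\bar v$ and $\bar u\le\bar x\le\bar v$, then*

$$\cos\theta(\mathcal H_{\bar t},\mathcal H_{\bar x})\ge\rho(\bar t,\bar x)\ge\rho(\bar u,\bar v).$$

*Proof.* Only the second inequality needs proof. On formal linear combinations of increasing $n$-tuples, define a symmetric bilinear form by $B([\bar s],[\bar r])=\log\Delta_n(\bar s,\bar r)$.

Call $[\bar s']-[\bar s]$ a *step* if $\bar s'$ is obtained from $\bar s$ by raising one coordinate. For two steps, (3) gives

$$\Delta_n(\bar s,\bar r)\Delta_n(\bar s',\bar r')-\Delta_n(\bar s,\bar r')\Delta_n(\bar s',\bar r)
=\Delta_{n+1}(\bar s\cup\bar s',\bar r\cup\bar r')\,\Delta_{n-1}(\bar s\cap\bar s',\bar r\cap\bar r')>0 .$$

So $B$ is positive on pairs of steps. Whenever $\bar s\le\bar s'$, the difference $[\bar s']-[\bar s]$ is a sum of steps: raise the coordinates one at a time, beginning with the last.

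Let $X=[\bar v]-[\bar u]$ and $Y=[\bar x]-[\bar t]$. Both

$$X+Y=([\bar v]-[\bar t])+([\bar x]-[\bar u])\quad\text{and}\quad X-Y=([\bar v]-[\bar x])+([\bar t]-[\bar u])$$

are sums of steps. Therefore

$$0\le B(X+Y,X-Y)=B(X,X)-B(Y,Y)=2\log\rho(\bar t,\bar x)-2\log\rho(\bar u,\bar v).\qquad■$$

## 4 Uniform bounds in reproducing kernel Hilbert spaces

We return to the setting of the Introduction. Suppose that $\bar x$ has exactly $n$ points. If $\theta(\mathcal H_{\bar t},\mathcal H_{\bar x})<\pi/2$, then $f\mapsto f_{0,\omega}$ is the projection onto $\mathcal H_{\bar t}$ along $\mathcal H_{\bar x}^\perp$. Otherwise (1) has a nonzero minimizer for $f=0$, $\alpha=0$, and (2) fails. Propositions 2.1 and 3.1 therefore give

$$\Lambda_n=\sup\big\{\sec\theta(\mathcal H_{\bar t},\mathcal H_{\bar x}):\ \bar t,\bar x\subset I,\ |\bar t|=|\bar x|=n\big\}.\tag{4}$$

**Remark 4.1.** The restriction to one variable is forced, as in Mairhuber's theorem. Define $\Lambda_n$ in the same way for a real continuous kernel on a metric space $X$. If $\Lambda_1$ and $\Lambda_2$ are finite, then all determinants $\det(k(x_i,t_j))$ of orders one and two, with distinct $x_i$ and distinct $t_j$, are nonzero. So $x\mapsto k(x,t_2)/k(x,t_1)$ is a continuous injection of $X$ into $\mathbb R$. A compact connected $X$ with more than one point must then be an arc. ▲

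**Definition 4.2.** The kernel is *regular* on $I$ if it belongs to $C^\infty(I\times I)$ and, for every $x\in I$, the vectors $k_x^{(j)}=\partial_x^jk_x$, $j\ge0$, are linearly independent. Its *normalized Wronskians* are

$$\tau_n(x,y)=\frac{W_n(x,y)}{\sqrt{W_n(x,x)W_n(y,y)}},\qquad W_n(x,y)=\det\big(\partial_x^i\partial_y^jk(x,y)\big)_{0\le i,j<n},$$

and $\tau_0=1$.

Let $e_0(x),e_1(x),\dots$ be the Gram–Schmidt orthonormalization of $k_x,k_x',\dots$, and let $\mathcal T_n(x)$ be the span of the first $n$ of these vectors. Then

$$\tau_n(x,y)=\det\big(\langle e_i(x),e_j(y)\rangle\big)_{i,j<n}.$$

The Frenet equations of the curve $x\mapsto k_x$ are

$$e_j'=\kappa_{j+1}e_{j+1}-\kappa_je_{j-1},\qquad\kappa_0=0,\quad\kappa_j>0\ \ (j\ge1).$$

We call $K_n=\int_I\kappa_n$ the $n$-th *total curvature*. The Frenet equations imply

$$(e_0\wedge\dots\wedge e_{n-1})'=\kappa_n\,e_0\wedge\dots\wedge e_{n-2}\wedge e_n,\qquad\|P_{\mathcal T_n}'\|_2=\sqrt2\,\kappa_n.\tag{5}$$

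Replacing $k_{t_1},\dots,k_{t_n}$ by their successive divided differences shows that $P_{\mathcal H_{\bar t}}\to P_{\mathcal T_n(x)}$ when all points of $\bar t$ tend to $x$. It also shows that $\rho(\bar u,\bar v)\to\tau_n(a,b)$ when the points of $\bar u$ tend to $a$ and those of $\bar v$ tend to $b$.

**Lemma 4.3.** *If $k$ is regular and $\Delta_{n-1},\Delta_n,\Delta_{n+1}$ are everywhere positive, then $\cos\theta(\mathcal H_{\bar t},\mathcal H_{\bar x})\ge\tau_n(a,b)$ for all $n$-point sets $\bar t,\bar x\subset I$.*

*Proof.* Apply Proposition 3.2 with

$$u_i=a+\varepsilon\big(\min(t_i,x_i)-a\big),\qquad v_i=b-\varepsilon\big(b-\max(t_i,x_i)\big),$$

and let $\varepsilon\downarrow0$. ■

**Theorem 4.4.** *Let $k$ be regular on $I=[a,b]$. Then*

$$\sup_n\Lambda_n<\infty\quad\Longleftrightarrow\quad\inf\{\tau_n(x,y):n\ge1,\ x,y\in I\}>0 .$$

*More precisely:*

1. *If all $\tau_n$ are positive on $I\times I$, then $\Lambda_n\le1/\tau_n(a,b)$ for all $n$.*
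2. *If all $K_n$ are smaller than $\pi/2$, then $\Lambda_n\le1/\cos K_n$ for all $n$.*
3. *If $\Lambda=\sup_n\Lambda_n<\infty$, then $K_n\le\Lambda^3$ and $\tau_n\ge\exp(-\Lambda^8/2)$ for all $n$.*

*Proof.* 1. Fix $y$ and apply Theorem 2.2 to the functions $\partial_y^jk(\cdot,y)$. It gives $\det(\partial_y^{j-1}k(x_i,y))_{1\le i,j\le l}>0$ for all $l$ and all $x_1<\dots<x_l$. These determinants are the Wronskians of $k(x_1,\cdot),\dots,k(x_l,\cdot)$. A second application of Theorem 2.2 shows that every $\Delta_m$ is positive; this is the classical Wronskian test for total positivity [13]. Now use Lemma 4.3 and (4).

2. By (5), the curve $e_0\wedge\dots\wedge e_{n-1}$ has length $K_n$ on the unit sphere of $\bigwedge^n\mathcal H$. Thus $\tau_n(x,y)\ge\cos K_n>0$, and part 1 applies.

3. Letting points coalesce in (4) gives $\sec\theta(\mathcal T_n(x),\mathcal T_n(y))\le\Lambda$. So $\tau_n$ has no zeros, and it is positive because $\tau_n(x,x)=1$.

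Consider the matrix $U(y)=(\langle e_i(a),e_j(y)\rangle)_{0\le i,j\le n}$, and write $\tau_m$ for $\tau_m(a,y)$. Then $\det U=\tau_{n+1}$ and $U^n_n=\tau_n$. The inverses of all leading square blocks of $U$ have norm at most $\Lambda$.

Put $g=U^{n-1}_n/U^n_n$. Then $g(a)=0$. Since the rows of $U$ have norm at most one, Cramer's rule gives $|g|\le\Lambda$. By (5) and (3),

$$g'=\kappa_n\,\frac{U^{n-1}_{n-1}U^n_n-U^{n-1}_nU^n_{n-1}}{\tau_n^2}=\kappa_n\,\frac{\tau_{n+1}\tau_{n-1}}{\tau_n^2}.$$

The quotient $\tau_n/\tau_{n+1}$ is an entry of $U^{-1}$, so it is at most $\Lambda$. Let $Q$ be the projection onto $\mathcal T_{n-1}(y)$ along $\mathcal T_{n-1}(a)^\perp$, with $Q=0$ if $n=1$. The Schur complement formula gives

$$\tau_n/\tau_{n-1}=\langle(1-Q)e_{n-1}(y),e_{n-1}(a)\rangle\le\Lambda .$$

Hence $g'\ge\kappa_n/\Lambda^2$, and integration yields $K_n\le\Lambda^3$.

Finally, let $\theta_i$ be the principal angles between $\mathcal T_n(x)$ and $\mathcal T_n(y)$. By (5) and Proposition 2.1, $\sum_i\sin^2\theta_i\le K_n^2$. Therefore

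$$\tau_n(x,y)^{-2}=\prod_i(1+\tan^2\theta_i)\le\exp(\Lambda^2K_n^2)\le\exp(\Lambda^8).$$

The equivalence follows from parts 1 and 3. ■

### 4.1 The translation invariant case

By Bochner's theorem, a real continuous translation invariant kernel on $\mathbb R$ has the form $k(x,y)=\int e^{i(x-y)\xi}\,d\mu(\xi)$, with $\mu$ finite, positive and symmetric. We identify $k_x$ with $e^{ix\xi}\in L^2(\mu)$. The constant $\Lambda_n(I)$ depends only on the length of $I$, and we write it as $\Lambda_n(L)$.

**Theorem 4.5.** *Let $k$ be a real, continuous, strictly positive definite, translation invariant kernel on $\mathbb R$. Then $\sup_n\Lambda_n(L)<\infty$ for some $L>0$ if and only if $\mu$ has compact support.*

*If $\operatorname{supp}\mu\subset[-\Omega,\Omega]$ and $\Omega L<\pi/2$, then $\sup_n\Lambda_n(L)\le1/\cos(\Omega L)$. No smaller bound holds for all such kernels.*

*Proof.* Strict positive definiteness implies that $\mu$ has infinite support. Suppose first that all its moments are finite. Let $p_j$ be its orthonormal polynomials, with $\xi p_j=a_{j+1}p_{j+1}+a_jp_{j-1}$. Then $k$ is regular, and

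$$e_j(x)=i^je^{ix\xi}p_j(\xi),\qquad\mathcal T_n(x)=e^{ix\xi}\mathcal P_n,\qquad K_n=a_nL.\tag{6}$$

If $\operatorname{supp}\mu\subset[-\Omega,\Omega]$, then $a_n=\langle\xi p_{n-1},p_n\rangle\le\Omega$, and Theorem 4.4(2) gives the bound. To see that it is sharp, note that $\Lambda_1(L)\ge k(0,0)/|k(0,L)|$ and concentrate $\mu$ near $\pm\Omega$.

Conversely, suppose that $\sup_n\Lambda_n(L)<\infty$. We claim that all moments are finite. Assume that $\int\xi^{2m}d\mu=\infty$, and put $u_h=(e^{ih\xi}-1)^m$. By Fatou's lemma, $\|u_h\|/h^m\to\infty$ as $h\downarrow0$. So the unit vectors $u_h/\|u_h\|$ tend to zero pointwise, and hence weakly. They belong to $\mathcal H_{\bar t}$ with $\bar t=\{0,h,\dots,mh\}$. For a fixed set $\bar x\subset[0,L]$ of $m+1$ points we get $\cos\theta(\mathcal H_{\bar t},\mathcal H_{\bar x})\to0$. This contradicts $\Lambda_{m+1}(L)<\infty$.

Now (6) and Theorem 4.4(3) show that $A=\sup_na_n<\infty$. Thus $\|\xi p\|\le2A\|p\|$ for every polynomial $p$, and $\int\xi^{2m}d\mu\le(2A)^{2m}\mu(\mathbb R)$ for all $m$. It follows that $\operatorname{supp}\mu\subset[-2A,2A]$. ■

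**Remark 4.6.** For the Gaussian kernel $e^{-(x-y)^2/2}$ one has $\tau_n(x,y)=e^{-n(x-y)^2/2}$. So each $\Lambda_n(L)$ is finite, but the sequence is unbounded however small $L$ is. ▲

## 5 The Shannon kernel

In this section $k(x,y)=\sin(x-y)/(x-y)$, so that $d\mu=d\xi/2$ on $[-1,1]$ and $a_n=n/\sqrt{4n^2-1}$. The Nyquist spacing is $\pi$.

Let $z_n$ be the first positive zero of $J_{n-1/2}$. This sequence is increasing, with $z_1=\pi$, $z_n>n$ and $z_n/n\to1$; see [20, Chapter XV]. For $d\ge0$, let $\beta(d)$ be the operator norm on $\ell^2$ of the matrix

$$\left(\frac{(d/2)^{p+q+1}}{p!\,q!\,(p+q+1)}\right)_{p,q\ge0}.$$

**Theorem 5.1.** *For the Shannon kernel and $L>0$:*

1. *$\Lambda_n(L)<\infty$ if and only if $L<z_n$.*
2. *$\lim_{n\to\infty}\Lambda_n(L)=\sqrt{1+\beta(L)^2}\le\cosh L$.*
3. *If $L<\pi$, then $\max_n\Lambda_n(L)=\Lambda_1(L)=L/\sin L$.*

*In particular, $\sup_{n\ge L}\Lambda_n(L)<\infty$ for every $L$.*

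The three parts are proved in the next three subsections.

### 5.1 The threshold

Let $\mathcal E_n$ be the real space of functions $A(x)\cos x+B(x)\sin x$ with $A,B\in\mathcal P_n$. It is the solution space of $(d^2/dx^2+1)^nF=0$, and it is invariant under translations and reflections. Let $F_1,\dots,F_{2n}$ be its basis $x^r\cos x$, $x^r\sin x$, $0\le r<n$.

The following Cauchy type identity is a special case of one in [15].

**Lemma 5.2.** *If $\bar t,\bar x$ are $n$-tuples and $\bar y=(\bar t,\bar x)$ has distinct entries, then*

$$\frac{\det(k(x_i,t_j))}{V(\bar x)V(\bar t)}=\pm\frac{\det(F_r(y_s))}{V(\bar y)}.\tag{7}$$

*Proof.* Let $\ell_j(x)=\prod_{l\ne j}(x-t_l)$. The functions $\ell_j(x)\cos(x-t_j)$ and $\ell_j(x)\sin(x-t_j)$ form another basis of $\mathcal E_n$. The change of basis has determinant $\pm V(\bar t)^2$.

On $\bar t$ the second group of functions vanishes, while the first gives a diagonal matrix of determinant $\pm V(\bar t)^2$. On $\bar x$ the second group takes the values $k(x_i,t_j)\prod_l(x_i-t_l)$. Hence

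$$\det(F_r(y_s))=\pm\det(k(x_i,t_j))\prod_{i,l}(x_i-t_l),$$

which is (7). ■

By divided differences, both sides of (7) extend continuously to repeated points. So do the projections onto $\mathcal H_{\bar t}$ and $\mathcal H_{\bar x}$, because the functions $\xi^re^{it\xi}$ are linearly independent on $[-1,1]$.

The left side of (7) vanishes exactly when $\theta(\mathcal H_{\bar t},\mathcal H_{\bar x})=\pi/2$. The right side vanishes exactly when a nonzero element of $\mathcal E_n$ vanishes on $\bar y$, with multiplicities. By (4) and compactness, Theorem 5.1(1) is equivalent to the next statement, which is the conjecture of [9].

**Proposition 5.3.** *Every nonzero element of $\mathcal E_n$ has at most $2n-1$ zeros in $[0,L]$, counting multiplicities, if and only if $L<z_n$.*

We need two lemmas. Put $w(s)=e^{xs}(1+s^2)^{-n}$ and

$$\varphi(x)=\frac1{2\pi i}\oint_{|s|=2}w(s)\,ds=c_n\,x^{n-1/2}J_{n-1/2}(x),\qquad c_n>0.$$

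The second equality, for $x>0$, follows by expanding at $s=\infty$. The function $\varphi$ belongs to $\mathcal E_n$ and has a zero of exact order $2n-1$ at the origin. So $\varphi,\varphi',\dots,\varphi^{(2n-1)}$ is a basis of $\mathcal E_n$. Its successive Wronskians are the Hankel determinants

$$D_m(x)=\det\big(\varphi^{(i+j)}(x)\big)_{0\le i,j<m}.$$

**Lemma 5.4.** *If $m$ is even and $2\le m\le n$, then $D_m(x)D_m'(x)>0$ for all $x>0$.*

*Proof.* Write $m=2q$ and $p=n-q$, so that $p\ge q\ge1$. In (7), let both $\bar t$ and $\bar x$ consist of the point $0$ repeated $p$ times and the point $x$ repeated $q$ times.

On the right side use the basis $\varphi^{(r)}$. Since $\varphi^{(r+i)}(0)=0$ for $r<2q$ and $i<2p$, the confluent determinant is block triangular. So the right side is a nonzero constant times $x^{-4pq}D_m(x)$.

The left side is a nonzero constant times $x^{-2pq}$ times the Gram determinant, in $L^2(-1,1)$, of the functions $\xi^r$ $(r<p)$ and $\xi^re^{ix\xi}$ $(r<q)$. After the substitution $\eta=x\xi$ we find

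$$D_m(x)=c\,x^{-(p-q)^2}G(x),\qquad c\ne0,$$

where $G(x)>0$ is the Gram determinant in $L^2(-x,x)$ of the fixed functions $\eta^r$ $(r<p)$ and $\eta^re^{i\eta}$ $(r<q)$.

Differentiating this Gram determinant gives $G'/G=N(x)+N(-x)$. Here $N(\eta)$ is the maximum of $|g(\eta)|^2$ over the functions $g$ of norm one in their span. That span contains $\mathcal P_p$, so the Legendre polynomials give

$$N(\pm x)\ge\sum_{r<p}\frac{2r+1}{2x}=\frac{p^2}{2x}.$$

Therefore $D_m'/D_m\ge(p^2-(p-q)^2)/x>0$. ■

The next lemma combines the Toda equations with an integration by parts, a standard method for such Hankel determinants; compare [5] and [10].

**Lemma 5.5.** *If $m$ is even, $2\le m\le n$ and $x>0$, then*

$$D_{m+1}D_{m-1}=D_mD_m''-(D_m')^2,\tag{8}$$

$$D_{m+1}'D_{m-1}-D_{m+1}D_{m-1}'=2(n-m)\left(\frac{D_{m+1}D_{m-1}}{x}-\frac{D_mD_m'}{x^2}\right).\tag{9}$$

*Proof.* Let $M[R]$ be the minor of the infinite matrix $(\varphi^{(i+j)})$ with row set $R$ and columns $0,\dots,|R|-1$. Its derivative is obtained by raising the last column index by one. By symmetry of the matrix, $D_l'=M[0,\dots,l-2,l]$.

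For $p<q$ outside a set $S$, identity (3) gives

$$M[S\cup\{p\}]\,M[S\cup\{q\}]'-M[S\cup\{p\}]'\,M[S\cup\{q\}]=M[S]\,M[S\cup\{p,q\}].$$

This contains (8). With $A=M[0,\dots,m-2,m+1]$ and $B=M[0,\dots,m-3,m-1,m]$, it also gives

$$D_mA'-D_m'A=D_{m-1}D_{m+1}',\qquad D_mB'-D_m'B=D_{m-1}'D_{m+1}.\tag{10}$$

Next, Andréief's identity reads

$$D_m=\frac1{m!\,(2\pi i)^m}\oint\!\cdots\!\oint V(\bar s)^2\prod_jw(s_j)\,ds_j .$$

Inserting the factor $\sum s_j$ in the integrand produces $D_m'$. Inserting $\sum s_j^2$ produces $A-B$, because multiplication of the Vandermonde determinant by $\sum s_j^2$ raises each of its exponents in turn by two.

The integral of

$$\sum_j\frac{\partial}{\partial s_j}\Big[(1+s_j^2)V(\bar s)^2\prod_lw(s_l)\Big]$$

is zero. Since $\sum_{j\ne l}(1+s_j^2)/(s_j-s_l)=(m-1)\sum_js_j$, this expression equals

$$\Big(x\sum_j(1+s_j^2)-2(n-m)\sum_js_j\Big)V(\bar s)^2\prod_lw(s_l).$$

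Consequently,

$$m+\frac{A-B}{D_m}=2(n-m)\frac{D_m'}{xD_m}.$$

Differentiate, multiply by $D_m^2$, and use (8) and (10) to obtain (9). ■

*Proof of Proposition 5.3.* If $L\ge z_n$, then $\varphi$ has at least $2n$ zeros in $[0,L]$. For the converse it suffices, by Theorem 2.2 and translation invariance, to show that $D_1,\dots,D_{2n}$ have no zeros in $(0,z_n)$.

For $x>0$, we have $D_m(x)=0$ exactly when some nonzero element of $\mathcal E_n$ vanishes to order at least $2n-m$ at $0$ and at least $m$ at $x$. So $D_{2n}$ has no zeros. By reflection, $D_m$ and $D_{2n-m}$ have the same positive zeros. We may therefore restrict ourselves to $m\le n$.

Lemma 5.4 settles the even indices, and $D_1=\varphi$ is positive on $(0,z_n)$. Let $m\le n$ be even, and suppose that $D_{m-1}$ has no zeros in $(0,z_n)$. On that interval define

$$\psi(x)=-x^{-2(n-m)}\,\frac{D_{m+1}(x)}{D_{m-1}(x)} .$$

By (9) and Lemma 5.4,

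$$\psi'(x)=2(n-m)\,x^{-2(n-m)-2}\,\frac{D_mD_m'}{D_{m-1}^2}\ge0 .$$

The entire function $D_m$ vanishes at the origin and is not identically zero. So $(\log|D_m|)''<0$ for small $x>0$, and (8) shows that $\psi>0$ there. Hence $\psi>0$ on all of $(0,z_n)$, and $D_{m+1}$ has no zeros in this interval. Induction covers all odd indices. ■

### 5.2 Many centers

When $n$ is large, $\mathcal H_{\bar t}$ depends essentially only on the mean of the centers.

**Lemma 5.6.** *Let $\bar t$ consist of $n\ge3L^2$ points in an interval of length $L$, with arithmetic mean $c$. Then*

$$\|P_{\mathcal H_{\bar t}}-P_{\mathcal T_n(c)}\|\le3L^2/n .$$

*Proof.* We may assume that $c=0$. Then $\sum t_j^2\le nL^2/4$. Write $\prod_j(1+zt_j)=\sum_m\sigma_mz^m$, so that $\sigma_1=0$. For complex $z$,

$$\prod_j|1+zt_j|^2\le\exp\sum_j\big(2t_j\operatorname{Re}z+t_j^2|z|^2\big)\le\exp(nL^2|z|^2/4).$$

Cauchy's estimate on $|z|=2/(L\sqrt n)$ gives $|\sigma_m|\le\sqrt e\,(L\sqrt n/2)^m$.

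A smooth function $F$ with orthonormal Legendre coefficients $\hat F_r$ satisfies

$$\int(1-\xi^2)^m|F^{(m)}|^2d\mu=\sum_{r\ge m}\frac{(r+m)!}{(r-m)!}|\hat F_r|^2 .$$

For $m\le n$ we have $(n+m)!/(n-m)!\ge n^m(n/e)^m$. Hence

$$\operatorname{dist}(F,\mathcal P_n)\le(\sqrt e/n)^m\|F^{(m)}\|\qquad(m\le n).$$

Every $g\in\mathcal H_{\bar t}\subset L^2(\mu)$ solves $\prod_j(d/d\xi-it_j)g=0$. If $g_m$ denotes an $m$-fold primitive of $g$, integrating this equation $n$ times shows that $g+\sum_{m=2}^n(-i)^m\sigma_mg_m\in\mathcal P_n$. Therefore

$$\operatorname{dist}(g,\mathcal P_n)\le\sqrt e\sum_{m\ge2}\Big(\frac{\sqrt e\,L}{2\sqrt n}\Big)^m\|g\|\le\frac{3L^2}{n}\|g\| .$$

Since $\mathcal T_n(0)=\mathcal P_n$, Proposition 2.1 finishes the proof. ■

*Proof of Theorem 5.1(2).* Let $A$ be multiplication by $\xi$, and let $P_n$ be the orthogonal projection onto $\mathcal P_n$. Let $d\in[0,L]$ be the distance between the means of two $n$-point sets $\bar t$ and $\bar x$. By Lemma 5.6 and (6), for $n\ge3L^2$,

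$$\Big|\sin\theta(\mathcal H_{\bar t},\mathcal H_{\bar x})-\|(1-P_n)e^{idA}P_n\|\Big|\le6L^2/n .\tag{11}$$

On $\ell^2(\mathbb Z)$, let $S\delta_j=\delta_{j+1}$, let $A_\infty=(S+S^*)/2$, and let $P$ project onto the negative indices. In the Legendre basis, $(1-P_n)A^mP_n$ has nonzero entries only in an $m\times m$ corner. Since $a_j\to1/2$, these entries converge, after shifting indices by $n$, to those of $(1-P)A_\infty^mP$. As $\|A\|,\|A_\infty\|\le1$, it follows that

$$\|(1-P_n)e^{idA}P_n\|\longrightarrow\|(1-P)e^{idA_\infty}P\|\tag{12}$$

uniformly for $d\in[0,L]$.

The operator $S^*$ preserves the range of $P$, and $S$ preserves its nullspace. Hence $e^{idS/2}Pe^{-idS/2}$ is the projection onto the range of $e^{idA_\infty}P$ along the nullspace of $P$. That range is therefore the graph, over the range of $P$, of

$$\Gamma=e^{idS/2}Pe^{-idS/2}-P=i\int_0^{d/2}e^{isS}(SP-PS)e^{-isS}\,ds .$$

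The operator $SP-PS$ maps $\delta_{-1}$ to $\delta_0$ and annihilates the other basis vectors. Thus, for $p,q\ge0$,

$$\langle\Gamma\delta_{-1-q},\delta_p\rangle=i^{p+1}(-i)^q\,\frac{(d/2)^{p+q+1}}{p!\,q!\,(p+q+1)}.$$

So $\|\Gamma\|=\beta(d)$, and the limit in (12) is $\beta(d)/\sqrt{1+\beta(d)^2}$.

The function $\beta$ is continuous and increasing, and $d$ can be arbitrarily close to $L$. The formula for the limit now follows from (4), (11) and (12). Finally, the integrand defining $\Gamma$ has rank one and norm $\sum_ps^{2p}/p!^2\le\cosh2s$. Hence $\beta(L)\le\frac12\sinh L$, and the limit is at most $\cosh L$. ■

### 5.3 Intervals shorter than the Nyquist spacing

*Proof of Theorem 5.1(3).* Let $L<\pi$. Formula (4) gives $\Lambda_1(L)=L/\sin L$. By part 1, no $\Delta_m$ vanishes. The increasing tuples form a convex set and $\Delta_m(\bar t,\bar t)>0$, so every $\Delta_m$ is positive.

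Put $y=L/2$. By Lemma 4.3 it is enough to show that $\tau_n(-y,y)\ge\sin L/L$ for $n\ge2$.

The vectors $k_s$, $s\in Z=\pi(\mathbb Z+\frac12)$, form an orthonormal basis, and $\langle k_x,k_s\rangle=\pm\cos x/(s-x)$. For an $n$-point set $J\subset Z$, the $J$-th coordinate of $k_x\wedge k_x'\wedge\dots\wedge k_x^{(n-1)}$ is the Wronskian of these functions, $s\in J$. It has the form

$$b_J\cos^nx\prod_{s\in J}(1-x/s)^{-n},$$

with $b_J$ independent of $x$. The norm of the wedge product is also independent of $x$. With $p_J=b_J^2/\sum_{J'}b_{J'}^2$ we get

$$\tau_n(-y,y)=\cos^{2n}y\ \sum_Jp_J\prod_{s\in J}(1-y^2/s^2)^{-n}.\tag{13}$$

By the Cauchy–Binet formula, $\sum_{J\ni s}p_J=1-\varepsilon_s$, where $\varepsilon_s=\operatorname{dist}(k_s,\mathcal T_n(0))^2$. Also $\cos^2y=\prod_{s\in Z}(1-y^2/s^2)$. Jensen's inequality applied to (13) yields

$$\log\tau_n(-y,y)\ge n\sum_{s\in Z}\varepsilon_s\log(1-y^2/s^2)=-\sum_{m\ge1}\frac{C_m}{m}\Big(\frac L\pi\Big)^{2m},\tag{14}$$

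where $C_m=n\sum_s\varepsilon_s\big(\pi/(2s)\big)^{2m}$. The function $\log(\sin L/L)$ has the same expansion with $\zeta(2m)$ in place of $C_m$. It remains to check that $C_m\le\zeta(2m)$.

As $L\to0$, the two sides of (14) differ by $O(L^4)$, since the sums $\sum_{s\in J}s^{-2}$ are bounded. On the other hand, $\tau_n(-y,y)=1-a_n^2L^2/2+o(L^2)$ by (5). Thus, for $n\ge2$,

$$C_1=\frac{\pi^2a_n^2}2\le\frac{2\pi^2}{15}<\frac43<\zeta(2).$$

The points $s=\pm\pi/2$ contribute $2n\varepsilon_{\pi/2}$ to each $C_m$. For $n=2$ this equals $4(1-4/\pi^2-48/\pi^4)<1/2$. For $n\ge3$, Taylor's formula for $e^{i\pi\xi/2}$ gives

$$2n\varepsilon_{\pi/2}\le\frac{2n}{2n+1}\,\frac{(\pi/2)^{2n}}{n!^2}<\frac12 .$$

All other points of $Z$ satisfy $|\pi/(2s)|\le1/3$. Hence $C_m\le\frac12+\frac19C_1<1<\zeta(2m)$ for $m\ge2$. ■

**Concluding remarks.** For the Shannon kernel and $n\ge L$, Theorem 5.1 and Proposition 3.1 answer the question of Smale and Zhou in the form

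$$\|f-f_{\alpha,\omega}\|\le C(L)\operatorname{dist}(f,\mathcal H_{\bar t})+\frac{\alpha}{\alpha+\gamma}\|f\|,$$

for any $n$ centers, any finite set of at least $n$ sample points in the same interval of length $L$, and any positive weights. Richness of the data, a hypothesis in [18] and [3], is here a consequence.

The number $\gamma$ still depends on the data. It governs the regularization term and the sensitivity to noise, and it tends to zero when the sample points coalesce, for fixed weights and $n\ge2$. The uniform bounds above therefore concern the error caused by $f\notin\mathcal H_{\bar t}$, and they do not imply uniform stability under noisy samples. ▲
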